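# A Short Analysis of Online Algorithms for Proportionate Flexible Flow Shops of Batching Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hertrich, Weiß, Ackermann, Heydrich and Krumke proved that the Never-Wait algorithm, serving jobs in release order, is 2-competitive in a proportionate flexible flow shop of batching machines. Their theorem covers any number of stages and four objectives: makespan, total completion time, maximum flow time and total flow time. We give a short, self-contained proof that counts completed jobs and needs neither the optimality of permutation schedules nor an auxiliary lower-bound recursion. The same counting lemma reproves their golden-ratio guarantee for makespan and total completion time with two stages. The proof also answers one of their questions: if Never-Wait serves the heaviest available jobs first, it is 2-competitive for total weighted completion time and total weighted flow time with nonnegative weights.

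## 1 Introduction

A production line for personalized drugs receives orders over time, and many of its machines can treat several orders in one run. Whenever such a machine becomes free, the operator must choose between starting it partly empty and waiting for more work. Hertrich et al. (2022) showed that, in the following model, an operator who never waits loses at most a factor of two. Our purpose is to give a simpler proof of this theorem.

A *proportionate flexible flow shop of batching machines* (PFFB) has stages $S_1,\dots,S_s$, which every job visits in this order. Stage $S_i$ has $m_i$ identical machines. Each machine processes one *batch* of at most $b_i$ jobs at a time. The jobs of a batch start together and finish $p_i>0$ time units later. The jobs $J_1,\dots,J_n$ have release dates $0\le r_1\le\dots\le r_n$.

We write $c_{ij}$ for the time at which $J_j$ completes $S_i$, and put $c_{0j}=r_j$. Thus $J_j$ occupies $S_i$ during $[c_{ij}-p_i,c_{ij})$, and feasibility requires $c_{ij}-p_i\ge c_{(i-1)j}$. The completion time of $J_j$ is $C_j=c_{sj}$ and its flow time is $F_j=C_j-r_j$. In three-field notation, the problem is
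$$FFs\mid r_j,\ p_{ij}=p_i,\ p\text{-batch},\ b_i\mid f,\qquad f\in\Big\{C_{\max},\ \sum C_j,\ F_{\max},\ \sum F_j\Big\}.$$

An online algorithm learns of a job at its release date. It is *$\alpha$-competitive* if its objective value never exceeds $\alpha$ times the offline optimum. Arrivals and completions at a given time are registered before any batch is started at that time. We use the abbreviations
$$P_i=p_1+\dots+p_i,\qquad P_0=0,\qquad P=P_s,\qquad \varphi=\tfrac{1+\sqrt5}{2}.$$

**Example 1.** Take two stages with one machine each, where $p_1=b_1=1$, $p_2=4$ and $b_2=3$. Three jobs released at time 0 leave $S_1$ at times 1, 2 and 3. If $S_2$ never waits, their completion times are $5,9,9$. If it waits for a full batch, they are $7,7,7$. The first schedule has finished more jobs at time 5 and the second at time 7. So Never-Wait can fall behind, and we will bound the time it needs to catch up.

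### 1.1 Our Results

The main theorem follows from one statement:

> If some feasible schedule completes $k$ jobs by time $x$, then Never-Wait completes at least $k$ jobs by time $x+P$.

The reason is that a stage working at capacity cannot lose ground. It therefore suffices to inspect times at which it has spare capacity. At such a time it has recently emptied its queue, so the question passes to the preceding stage.

Table 1 lists the guarantees proved here. The first two rows are due to Hertrich et al. (2022). The third answers a question from their conclusion, and we know of no earlier answer.

| objectives | stages | algorithm | ratio | proof |
|---|---|---|---|---|
| $C_{\max},\sum C_j,F_{\max},\sum F_j$ | any | Never-Wait, release order | $2$ | Corollary 7 |
| $C_{\max},\sum C_j$ | $2$ | $t$-Switch | $\varphi$ | Theorem 11 |
| $\sum w_jC_j,\sum w_jF_j$ with $w_j\ge0$ | any | Never-Wait, heaviest first | $2$ | Corollary 8 |

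*Table 1. Competitive ratios proved in this paper.*

We also recover the job-by-job estimates behind the first two rows (Remark 12). None of our proofs relies on an outside result.

### 1.2 Overview of this Paper

Section 2 compares our argument with earlier ones, and Section 3 recalls the known lower bounds. Section 4 contains the counting lemma, which Section 5 applies to Never-Wait. The whole proof of the main theorem runs from the start of Section 4 to Corollary 7. Section 6 treats two stages and Section 7 concludes.

## 2 Literature

The offline problem with one machine per stage was studied by Hertrich (2018) and Hertrich et al. (2020). For the online problem with a single stage, the best deterministic ratio is $\varphi$ for the makespan (Zhang et al. 2003) and for the maximum flow time (Jiao et al. 2014).

The only earlier proof of the main theorem for general PFFBs that we know is the original one. It has three steps.

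1. A rearrangement lemma, adapted from Hertrich et al. (2020), shows that some optimal schedule processes the jobs in release order at every stage.
2. A recursively defined array $c^*_{ij}$ is shown to bound the completion times of such schedules from below.
3. A lemma on long waits and a simultaneous induction over stages and jobs compare Never-Wait with this array.

The two-stage theorem then takes three more inductive lemmas.

Our proof dispenses with the first two steps, since it compares the algorithm directly with an arbitrary schedule. All inductions over jobs, for both algorithms, are replaced by Lemma 3. We keep the elementary observations of the original: inequalities (1) and (2) below are counting versions of its two feasibility constraints, and Lemma 5 corresponds to its lemma on long waits. The gain is that the counting versions hold for every schedule, whatever its job order.

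Comparing numbers of completed jobs is an established idea. The closest use we know is by Christou et al. (2026), who treat total flow time on a single batching machine. They show that the greedy rule catches up with the optimum within one processing time, which is the case $s=m_1=1$ of Theorem 6. They trace the technique to earlier work on another batching model. Cumulative counts, and the principle that the latencies of successive servers add up, are also standard in the analysis of communication networks (Goyal et al. 1995; Le Boudec and Thiran 2001).

## 3 Lower Bounds for the Competitive Ratio

For completeness, we recall why several ratios in Table 1 cannot be improved. The construction is that of Hertrich et al. (2022), and later proofs do not depend on it.

**Theorem 2** (Zhang et al. 2003; Hertrich et al. 2022). *For any number of stages, no deterministic online algorithm for all PFFBs with that many stages has a competitive ratio below $2$ for $\sum F_j$, or below $\varphi$ for $C_{\max}$ or $\sum C_j$.*

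*Proof.* Take a single machine with processing time 1 and large capacity $b$. Release a job at time 0, and let $\tau$ be the time at which the algorithm starts it if nothing else arrives. This instance has ratio $1+\tau$. We may therefore assume $\tau\le1$ for $\sum F_j$, and $\tau\le\varphi-1$ for the other two objectives.

Now release $b-1$ more jobs at time $\tau+1/b$. The algorithm finishes them at time $\tau+2$ or later, while a single batch finishes all $b$ jobs at time $\tau+1+1/b$. The ratios for $\sum F_j$ and for the other two objectives are thus at least
$$\frac{(b-1)(2-1/b)}{b+2}\qquad\text{and}\qquad\frac{b-1}{b}\cdot\frac{\varphi+1}{\varphi+1/b},$$
respectively. These tend to $2$ and $\varphi$. Appending stages of capacity $b$ and total processing time $\delta$ preserves the lower bounds on the algorithm's completion times and adds $\delta$ to the offline ones. Let $\delta\to0$. ∎

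## 4 Counting the Completed Jobs at each Stage

For a feasible schedule, $0\le i\le s$ and $x\in\mathbb R$, let
$$N_i(x)=|\{j: c_{ij}\le x\}|.$$
These functions are nondecreasing and vanish for $x<0$. The function $N_0$ counts releases, so it is the same for all schedules.

Call $S_i$ *saturated* at time $u$ if it is processing $m_ib_i$ jobs at that time. For $i\ge1$, every feasible schedule satisfies
$$N_i(x)\le N_{i-1}(x-p_i),\tag{1}$$
$$N_i(x)\le N_i(x-p_i)+m_ib_i,\tag{2}$$
with equality in (2) if $S_i$ is saturated at time $x-p_i$. Indeed, a job that leaves $S_i$ by time $x$ has arrived there by time $x-p_i$. The jobs that leave during $(x-p_i,x]$ are exactly those in process at time $x-p_i$.

From now on, $N_i$ refers to the algorithm's schedule $\varsigma$, and $N_i^*$ to an arbitrary feasible schedule $\varsigma^*$ for the same instance. Saturation always refers to $\varsigma$. In the next lemma, $g(x)$ is the time by which $\varsigma$ is supposed to match what $\varsigma^*$ has done by time $x$.

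**Lemma 3.** *Fix a stage $S_i$ and a function $g:\mathbb R\to\mathbb R$ with $g(x-p_i)\le g(x)-p_i$ for all $x$. If the inequality $N_i(g(x))\ge N_i^*(x)$ holds whenever $S_i$ is unsaturated at time $g(x)-p_i$, then it holds for all $x$.*

*Proof.* If it fails at $x$, then $S_i$ is saturated at time $g(x)-p_i$. Using (2) for both schedules gives
$$N_i(g(x-p_i))\le N_i(g(x)-p_i)=N_i(g(x))-m_ib_i<N_i^*(x)-m_ib_i\le N_i^*(x-p_i).$$
So it also fails at $x-p_i$. Repeating this, it fails at a negative argument, which is impossible because $N_i^*$ vanishes there. ∎

## 5 The Never-Wait Algorithm

**Definition 4** (Hertrich et al. 2022). Whenever a stage has an idle machine and a waiting job, the *Never-Wait algorithm* starts a batch containing as many waiting jobs as possible.

Unless stated otherwise, jobs of smaller index are selected first. The jobs then complete every stage in index order. The next lemma and theorem hold for any selection rule.

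**Lemma 5.** *If $S_i$ is unsaturated at time $u$ in a Never-Wait schedule, then $N_i(u+p_i)\ge N_{i-1}(u-p_i)$.*

*Proof.* At time $u$, some machine of $S_i$ is idle or is running a batch that is not full. Let $v=u$ in the first case, and let $v$ be the start time of that batch in the second. Then $u-p_i<v\le u$, and no job was left waiting at $S_i$ at time $v$. Hence every job that arrived by time $u-p_i$ starts by time $u$ and finishes by time $u+p_i$. ∎

**Theorem 6.** *In any PFFB, a Never-Wait schedule $\varsigma$ and any feasible schedule $\varsigma^*$ satisfy*
$$N_i(x+P_i)\ge N_i^*(x)\qquad\text{for all }0\le i\le s\text{ and }x\in\mathbb R.$$

*Proof.* We use induction on $i$. For $i=0$ the two sides are equal. For $i\ge1$, Lemma 3 with $g(x)=x+P_i$ lets us assume that $S_i$ is unsaturated at time $x+P_{i-1}$. Then
$$N_i(x+P_i)\overset{\text{Lemma 5}}{\ge}N_{i-1}(x-p_i+P_{i-1})\overset{\text{ind.}}{\ge}N^*_{i-1}(x-p_i)\overset{(1)}{\ge}N_i^*(x).\qquad∎$$

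**Corollary 7** (main theorem of Hertrich et al. 2022). *In any PFFB, Never-Wait with jobs selected in release order is 2-competitive for $C_{\max}$, $\sum C_j$, $F_{\max}$ and $\sum F_j$.*

*Proof.* By Theorem 6, the $k$-th smallest completion time in $\varsigma$ exceeds the $k$-th smallest in $\varsigma^*$ by at most $P$. So $\varsigma$ loses at most $P$ in $C_{\max}$, and at most $nP$ in $\sum C_j$ and in $\sum F_j=\sum C_j-\sum r_j$.

Next, $\varsigma^*$ completes all of $J_1,\dots,J_j$ by time $r_j+F_{\max}(\varsigma^*)$. At most $P$ time units later, $\varsigma$ has completed $j$ jobs, and hence $J_j$. So $\varsigma$ loses at most $P$ in $F_{\max}$.

Every job has $C_j(\varsigma^*)\ge F_j(\varsigma^*)\ge P$. In all four cases, the loss is therefore at most the objective value of $\varsigma^*$. ∎

### 5.1 Weighted jobs

Suppose that each job reveals a weight $w_j\ge0$ on release. Hertrich et al. (2022) asked whether Never-Wait is competitive if it selects the heaviest waiting jobs. Their analysis does not apply, because for $\sum w_jC_j$ there may be no optimal permutation schedule (Hertrich et al. 2020, Example 4). Ours needs only the standard decomposition of weights into level sets.

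**Corollary 8.** *In any PFFB with nonnegative weights, Never-Wait with the heaviest waiting jobs selected first satisfies*
$$\sum_j w_jC_j(\varsigma)\le\sum_j w_jC_j(\varsigma^*)+P\sum_j w_j$$
*for every feasible $\varsigma^*$. It is 2-competitive for $\sum w_jC_j$ and $\sum w_jF_j$.*

*Proof.* Fix $\theta\ge0$ and call $J_j$ *heavy* if $w_j>\theta$. Delete all other jobs from both schedules, without changing any start times. Both schedules remain feasible.

The conclusion of Lemma 5 remains true as well. If $S_i$ is unsaturated at time $u$ after the deletion, then in the original schedule some machine is idle at time $u$ or is running a batch with fewer than $b_i$ heavy jobs. Accordingly, no heavy job was left waiting at time $u$ or at the start of that batch. So every heavy job that arrived by time $u-p_i$ finishes by time $u+p_i$.

The proof of Theorem 6 uses only feasibility and this conclusion, so it applies to the reduced schedules. Comparing their sorted completion times gives
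$$\sum_{j:\,w_j>\theta}C_j(\varsigma)\le\sum_{j:\,w_j>\theta}\big(C_j(\varsigma^*)+P\big).$$
Integration over $\theta\in[0,\infty)$ yields the stated inequality, and subtracting $\sum w_jr_j$ yields its analogue for flow times. Both ratios follow from $C_j(\varsigma^*)\ge F_j(\varsigma^*)\ge P$. ∎

By Theorem 2, the ratio 2 is the best possible deterministic ratio for $\sum F_j$, and hence also for $\sum w_jF_j$.

## 6 The Optimal Online Algorithm for Two Stages

Let $s=2$, and put $t=\varphi P-p_2$ and $I=t+p_1\mathbb Z$. Write $\lceil x\rceil_I$ for the smallest element of $I$ that is at least $x$.

**Definition 9** (Hertrich et al. 2022). The *$t$-Switch algorithm* starts jobs at $S_1$ only at times in $I$, and then starts as many as possible. It keeps $S_2$ idle before time $t$ and applies the Never-Wait rule there from time $t$ on. Jobs are selected in index order.

In this section, $\varsigma$ is the $t$-Switch schedule. We apply Lemma 3 once to each stage.

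**Lemma 10.** *For all $x$, we have $N_1(\lceil x\rceil_I)\ge N_1^*(x)$.*

*Proof.* By Lemma 3 with $g(x)=\lceil x\rceil_I$, we may assume that $S_1$ is unsaturated at time $u=\lceil x\rceil_I-p_1$. Since $u\in I$, no job is left waiting at that time. Hence
$$N_1(u+p_1)\ge N_0(u)\ge N_0(x-p_1)\overset{(1)}{\ge}N_1^*(x).\qquad∎$$

**Theorem 11.** *In any two-stage PFFB, $N_2(\varphi x)\ge N_2^*(x)$ for all $x$. Consequently, $t$-Switch is $\varphi$-competitive for $C_{\max}$ and $\sum C_j$.*

*Proof.* By Lemma 3 with $g(x)=\varphi x$, we may assume that $S_2$ is unsaturated at time $u=\varphi x-p_2$. We may also assume $x\ge P$, since otherwise $N_2^*(x)=0$ by (1). Thus $u\ge t$.

Choose $v\in(u-p_2,u]$ as in the proof of Lemma 5. No batch starts at $S_2$ before time $t$, so $v\ge t$. No job is left waiting at $S_2$ at time $v$, so $N_2(\varphi x)\ge N_1(v)$. We check that the interval $[x-p_2,v]$ contains a point of $I$.

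**Case 1:** $x\le\varphi P$. Then $x-p_2\le t\le v$, and $t\in I$.

**Case 2:** $x>\varphi P$. Then $\varphi x=x+x/\varphi>x+P$. Hence $v>\varphi x-2p_2>(x-p_2)+p_1$, so the interval is longer than $p_1$.

In both cases,
$$N_2(\varphi x)\ge N_1(v)\ge N_1(\lceil x-p_2\rceil_I)\overset{\text{Lemma 10}}{\ge}N_1^*(x-p_2)\overset{(1)}{\ge}N_2^*(x).$$
Therefore the $k$-th smallest completion time in $\varsigma$ is at most $\varphi$ times the $k$-th smallest in $\varsigma^*$, for every $k$. ∎

By Theorem 2, no deterministic algorithm has a better ratio for either objective.

**Remark 12.** Hertrich et al. (2022) also state their estimates job by job, in terms of the array
$$c^*_{0j}=r_j,\qquad c^*_{ij}=\max\{c^*_{(i-1)j},\,c^*_{i(j-m_ib_i)}\}+p_i,$$
where entries with job index at most 0 are $-\infty$. They prove $c_{ij}\le c^*_{ij}+P_i$ for Never-Wait and $c_{2j}\le\varphi c^*_{2j}$ for $t$-Switch. The array need not describe a feasible schedule, but our proofs give these estimates too.

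Theorems 6 and 11 use only that $N_0^*=N_0$ and that the counts $N_i^*$ vanish at negative times and satisfy (1) and (2). Put $N_i^*(x)=|\{j:c^*_{ij}\le x\}|$. The first term of the maximum gives (1). By the second term, an interval $(x-p_i,x]$ contains $c^*_{ij}$ for at most one $j$ in each residue class modulo $m_ib_i$, which gives (2). The recursion preserves monotonicity in $j$, so $N_i^*(c^*_{ij})\ge j$. Both algorithms complete jobs in index order, so taking $x=c^*_{ij}$ in Theorem 6 and $x=c^*_{2j}$ in Theorem 11 proves the two estimates.

## 7 Conclusion

Both competitive guarantees of Hertrich et al. (2022) follow from the fact that a saturated stage cannot lose ground against any feasible schedule. We used this fact with three changes of time: a shift, a rounding and a scaling. Because the comparison schedule is never reordered, the argument for Never-Wait also covers weighted jobs.

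We have not narrowed the gap between $\varphi$ and $2$ left in that paper. It concerns makespan and total completion time with at least three stages, and maximum flow time with at least two.

## References

Christou D, Chen J, Sharma N, Akella A, Chawla S, Shakkottai S (2026) Online batching with lookahead: adversarial limits and stochastic gains. arXiv:2610.16013

Goyal P, Lam SS, Vin HM (1995) Determining end-to-end delay bounds in heterogeneous networks. In: Proceedings of NOSSDAV 1995

Hertrich C (2018) Scheduling a proportionate flow shop of batching machines. Master's thesis, Technische Universität Kaiserslautern

Hertrich C, Weiß C, Ackermann H, Heydrich S, Krumke SO (2020) Scheduling a proportionate flow shop of batching machines. Journal of Scheduling, doi:10.1007/s10951-020-00667-2. arXiv:2006.09872

Hertrich C, Weiß C, Ackermann H, Heydrich S, Krumke SO (2022) Online algorithms to schedule a proportionate flexible flow shop of batching machines. Journal of Scheduling 25(6). arXiv:2005.03552

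Jiao C, Li W, Yuan J (2014) A best possible online algorithm for scheduling to minimize maximum flow-time on bounded batch machines. Asia-Pacific Journal of Operational Research 31(4)

Le Boudec JY, Thiran P (2001) Network Calculus: A Theory of Deterministic Queuing Systems for the Internet. Springer

Zhang G, Cai X, Wong CK (2003) Optimal on-line algorithms for scheduling on parallel batch processing machines. IIE Transactions 35(2)
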